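\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{On the maximum of processes with the $k$-dimensional\\ marginals of a martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=(X_0,\dots,X_n)$ be a real random process and let $X^*=\max_i|X_i|$. Suppose that, for some martingale $M$,
\begin{equation}
(X_{i_1},\dots,X_{i_k})\overset{d}{=}(M_{i_1},\dots,M_{i_k}),\quad\text{for all }0\le i_1\le\dots\le i_k\le n.\label{eq:def}
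\end{equation}
We ask how much of Doob's inequality follows from (\ref{eq:def}). For $1<p<\infty$, the best constant $D$ in $\E(X^*)^p\le D\,\E|X_n|^p$ is of order $\log^2n$ when $k=2$, while
\[
c_p\,\frac{\log n}{\log k+\log\log n}\le D\le C_p\,\frac{\log n}{\log k},\quad\text{for all }3\le k\le n
\]
(see Theorem \ref{thm:doob}). The same bounds hold for the weak type inequality. So the order is exactly $\log n/\log k$ when $\log n\le k\le n$, and $D$ stays bounded if and only if $k$ is at least a fixed positive power of $n$.

We then suppose that $\E\exp(|X_n|^\alpha)\le2$, and ask which $k$ forces the tail of $X^*$ to have $\alpha$-exponential decay, uniformly in $n$. The answer changes at $\alpha=1$ (see Theorem \ref{thm:tail}). If $\alpha<1$, a power of $n$ is needed. If $\alpha>1$, a large enough power of $\log n$ suffices, and it even determines the law of $X^*$ asymptotically. If $\alpha=1$, some $k=n^{o(1)}$ suffices, but no power of $\log n$ does.
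\end{abstract}

\section{A maximal inequality from $k$-dimensional marginals}

Liu \cite{Liu} (see also \cite{LX}) proved a Doob type inequality for processes whose conditional increments $\E(X_t|\F_s)-X_s$ obey a moment bound of Kolmogorov type. He also showed that $\alpha$-exponential decay passes from the marginals of such a process to its supremum. His hypothesis has two basic cases. One is Kolmogorov's condition, which involves two times. The other is the martingale property, which involves the whole past. We measure how many times are needed in the second case.

Throughout, $n\ge3$ and $2\le k\le n$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on whichever of the parameters $p$, $\alpha$, $\varepsilon$ are present. For $x\in\R^{n+1}$ we write $x^*=\max_i|x_i|$.

\begin{defn}
The process $X$ is a \emph{$k$-martingale} if (\ref{eq:def}) holds for some martingale $M$. It is a \emph{weak $k$-martingale} if $(X_{i_1},\dots,X_{i_k})$ is a martingale in its own filtration whenever $i_1\le\dots\le i_k$.
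\end{defn}

Every $k$-martingale is a weak $k$-martingale. The weak notion says that the conditional increments vanish when $\F_s$ is replaced by the present value and any $k-2$ earlier ones.

\begin{rem*}
Weak $2$-martingales were studied by Nelson \cite{Nel}. When square integrable they have orthogonal increments, so the Rademacher--Menshov inequality \cite{KS} gives $\E(X^*)^2\le C\log^2n\,\E X_n^2$. Processes with the $k$-dimensional marginals of Brownian motion were constructed by F\"ollmer, Wu and Yor \cite{FWY}. Pitman \cite{Pit} showed that one-dimensional marginals do not decide whether a martingale converges. Narayanan \cite{Nar} treated the related problem in which the \emph{increments} are $k$-wise independent. There the factor $\log^2n$ is needed for $k=2$, but $k=4$ already gives Kolmogorov's maximal inequality with a bounded constant.
\end{rem*}

The upper bounds rest on counting the peaks of a path at all scales at once. Each peak is visible from a few coordinates, and all of them together are controlled by one up-crossing number. The use of three times to control oscillations goes back to Chentsov \cite{Che}.

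Suppose that $n=r^d$, with integers $r\ge2$ and $d\ge1$. A \emph{block} is an interval $I=[ir^j,(i+1)r^j]\subseteq[0,n]$ with $1\le j\le d$. Its \emph{grid} $G(I)$ is the set of $r+1$ points, endpoints included, that divide $I$ into $r$ equal parts.

\begin{lem}\label{lem:F}
Let $n=r^d$ and $0\le a<b$. There is a function $F\ge0$ on $\R^{n+1}$ with the following properties.

1) $F$ is a sum, over the blocks $I$, of bounded Borel functions of $(x_i)_{i\in G(I)}$.

2) $F(x)=0$ if $x^*\le a$, and $F(x)\ge1$ if $x^*\ge b$.

3) For every martingale $M$ and every $q\ge1$,
\begin{equation}
\E F(M)\le\frac{8d}{b-a}\,\E(|M_n|-a)^+,\qquad\|F(M)\|_q\le4q\left(1+\frac{d\,\|M_n\|_q}{b-a}\right).\label{eq:F}
\end{equation}
\end{lem}

\begin{proof}
Let $\delta=(b-a)/(2d)$. Call a block $I$ a \emph{peak over $z$} if $|x_i|\le z$ at both endpoints of $I$ and $|x_i|\ge z+\delta$ for some $i\in G(I)$. Let $N_z(x)$ be the number of such blocks, and put
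\[
F(x)=\frac{2}{b-a}\int_a^b\left(1_{\{|x_0|\vee|x_n|>z\}}+N_z(x)\right)dz.
\]
Property 1) and the first half of 2) are clear.

Let $m_j$ be the maximum of $|x_i|$ over the multiples $i$ of $r^{d-j}$, so that $|x_0|\vee|x_n|=m_0\le\dots\le m_d=x^*$. If $m_{j-1}\le z\le m_j-\delta$, then some block of length $r^{d-j+1}$ is a peak over $z$. Hence, if $x^*\ge b$, the integrand is at least $1$ outside $\bigcup_{j=1}^d(m_j-\delta,m_j]$. This set has measure at most $(b-a)/2$, which proves 2).

Let $U_z(x)$ be the number of up-crossings of $[z,z+\delta]$ by $(|x_i|)$. We claim that
\begin{equation}
N_z(x)\le U_z(x).\label{eq:peaks}
\end{equation}
For each peak $I$ choose $t_I\in G(I)$ with $|x_{t_I}|\ge z+\delta$. It is an interior point of $I$. Let $I\ne J$ be peaks with $|J|\le|I|$. Then $t_I$ is not interior to $J$: blocks of equal length have disjoint interiors, and if $|J|<|I|$ then $t_I$ is a multiple of $|J|$. Nor is $t_I$ an endpoint of $J$, since $|x_{t_I}|>z$. So an endpoint of $J$ lies strictly between $t_I$ and $t_J$. Thus any two chosen points are separated by a point where $|x_i|\le z$, and the first of them is preceded by such a point. This gives (\ref{eq:peaks}).

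Now write $U_z=U_z(M)$. Since $|M|$ is a submartingale, Doob's up-crossing inequality gives $\delta\,\E U_z\le\E(|M_n|-a)^+$ for $z\ge a$. Also
\[
\int_a^b\PP(|M_0|\vee|M_n|>z)\,dz\le2\,\E(|M_n|-a)^+.
\]
The first bound in (\ref{eq:F}) follows, because $4+4d\le8d$.

For the second we use the argument of Garsia and Neveu \cite{Nev}. The up-crossing inequality, applied from the time at which the $j$th up-crossing is completed, gives $\delta\,\E(U_z-j)^+\le\E(|M_n|1_{\{U_z\ge j\}})$. Taking $j=\lceil t\rceil$, we get
\[
\E(U_z-t)^+\le\E\left[(1+|M_n|/\delta)1_{\{U_z\ge t\}}\right],\quad t>0.
\]
For $q>1$, multiply by $q(q-1)t^{q-2}$, integrate in $t$ and apply H\"older's inequality. The result is $\|U_z\|_q\le q(1+\|M_n\|_q/\delta)$, which also holds for $q=1$. Since $\|F(M)\|_q\le2+2\sup_{z\in[a,b]}\|U_z\|_q$, the lemma follows.
\end{proof}

\begin{prop}\label{prop:upper}
The inequality
\begin{equation}
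\PP(X^*\ge b)\le\frac{\Gamma}{b-a}\,\E(|X_n|-a)^+,\quad\text{for all }0\le a<b,\label{eq:upper}
\end{equation}
holds in each of the following cases.

1) $X$ is a $k$-martingale, $k\ge3$, and $\Gamma=8\lceil\log n/\log(k-1)\rceil$.

2) $X$ is a weak $k$-martingale, $k\ge(\log_2n+2)^2$, and $\Gamma=8\lceil\log n/\log\lfloor\sqrt k\rfloor\rceil$.

3) $X$ is a weak $2$-martingale, and $\Gamma=2(\lceil\log_2n\rceil+2)^2$.
\end{prop}

\begin{proof}
In the three cases let $r=k-1$, $r=\lfloor\sqrt k\rfloor$ and $r=2$ respectively, and let $d=\lceil\log n/\log r\rceil$. Repeating the last term of $X$ preserves both notions of $k$-martingale, so we may extend $X$ to the times $0,\dots,r^d$.

1) Each grid has $k$ points. By Lemma \ref{lem:F}, $\PP(X^*\ge b)\le\E F(X)=\E F(M)$, and (\ref{eq:F}) applies.

2) By the same argument, it is enough to find a martingale $M$ with the same law as $X$ on every grid. For $0\le t<r^d$, let $J_t$ be the union of the sets $G(I)\cap[0,t]$ over the $d$ blocks $I=[u,v]$ with $u\le t<v$. Then
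\[
t\in J_t,\qquad J_{t+1}\subseteq J_t\cup\{t+1\},\qquad|J_t|\le rd\le k-1,
\]
where the last step uses $d\le\sqrt k-1$. Let $M_0$ have the law of $X_0$. Given $M_0,\dots,M_t$, draw $M_{t+1}$ from the conditional law of $X_{t+1}$ given that $X_s=M_s$ for all $s\in J_t$. By induction, $M$ and $X$ have the same law on each set $J_t\cup\{t+1\}$. Since $\E(X_{t+1}|X_s,s\in J_t)=X_t$, the process $M$ is a martingale. Finally, $G([u,v])\subseteq J_{v-1}\cup\{v\}$.

3) This is the Rademacher--Menshov argument, restricted to the levels in $[a,b]$. Let $\chi(y)=((y\wedge b)-a)^+$ and $\Phi(y)=2\int_0^y\chi(u)\,du$. Then
\[
(\chi(y)-\chi(x))^2\le\Phi(y)-\Phi(x)-\Phi'(x)(y-x),\qquad\chi(y)^2\le\Phi(y)\le2(b-a)(y-a)^+.
\]
Write $\chi_t=\chi(|X_t|)$. For $s<t$ we have $\E(|X_t|\,|\,X_s)\ge|X_s|$. As $\Phi'\ge0$, it follows that
\[
\E(\chi_t-\chi_s)^2\le\E\Phi(|X_t|)-\E\Phi(|X_s|).
\]
Each $\chi_t$ is the sum of $\chi_0$ and at most one dyadic increment of each length $2^j$, $0\le j\le d$. By the Cauchy--Schwarz inequality, and by telescoping over the dyadic intervals of each length,
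\[
(b-a)^2\,\PP(X^*\ge b)\le\E\max_t\chi_t^2\le(d+2)^2\,\E\Phi(|X_n|).
\]
This gives (\ref{eq:upper}).
\end{proof}

\section{The order of the constant in Doob's inequality}

\begin{defn}
For $1<p<\infty$, let $D_p(k,n)$ be the least $D$ such that $\E(X^*)^p\le D\,\E|X_n|^p$ for all $k$-martingales $(X_0,\dots,X_n)$. Let $D_1(k,n)$ be the least $D$ such that $\lambda\,\PP(X^*\ge\lambda)\le D\,\E|X_n|$ for all of them and all $\lambda>0$.
\end{defn}

Constant processes show that $D_p(k,n)\ge1$. To construct better examples we work with finite positive measures on $\R^{n+1}$. A \emph{martingale measure} is a positive multiple of the law of a martingale. A finite sum of martingale measures is again one. The first lemma removes the drift of a process by adding new paths, without changing the weight of the old ones.

\begin{lem}\label{lem:add}
Let $Y_0,\dots,Y_n$ be adapted to $(\F_i)$, with $0\le Y_i\le B$ and $Y_n=0$. Suppose that $\E(Y_{i+1}|\F_i)\le Y_i+a_i$, where the $a_i\ge0$ are constants with $\sum_{i<n}a_i\le S$. Then there is a positive measure $Q$, carried by $\{|x_n|=4B\}$, such that $\Law(Y)+Q$ is a martingale measure of total mass at most
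\[
\left(1+3\,\E Y_0/B\right)e^{4S/B}.
\]
\end{lem}

\begin{proof}
By scaling, let $B=1$. Put $\psi(y)=1+3y-y^2$ and $f_\pm(y)=\psi(y)(4\pm y)/8$. On $[0,1]$ both $\psi$ and $\psi'$ take values in $[1,3]$, and $4\pm y\ge3$. Since
\[
8f_\pm'=(4\pm y)\psi'\pm\psi,\qquad8f_\pm''=-2(4\pm y)\pm2\psi',
\]
the functions $f_\pm$ are concave on $[0,1]$, and $0\le f_\pm'\le4f_\pm$. Hence $\E(f_\pm(Y_{i+1})|\F_i)\le e^{4a_i}f_\pm(Y_i)$. Define
\[
u_i^\pm=f_\pm(Y_i)\exp\Big(4\sum_{i\le j<n}a_j\Big),\qquad q_i^\pm=u_i^\pm-\E(u_{i+1}^\pm|\F_i)\ge0,\qquad w_i=u_i^++u_i^-.
\]
Then $4(u_i^+-u_i^-)=w_iY_i$. Since $w_n=1$,
\begin{equation}
w_i=\E\Big(1+\sum_{i\le j<n}(q_j^++q_j^-)\,\Big|\,\F_i\Big).\label{eq:w}
\end{equation}
Let
\[
Q(\,\cdot\,)=\sum_{i<n}\sum_\pm\E\left[q_i^\pm\,1\{(Y_0,\dots,Y_i,\pm4,\dots,\pm4)\in\cdot\,\}\right].
\]
The total mass of $\Law(Y)+Q$ is $\E w_0\le(1+3\E Y_0)e^{4S}$. For bounded Borel $h$, by (\ref{eq:w}), the integral of $h(x_0,\dots,x_i)(x_{i+1}-x_i)$ against this measure is the expectation of $h(Y_0,\dots,Y_i)$ times
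\[
w_{i+1}(Y_{i+1}-Y_i)+\sum_\pm q_i^\pm(\pm4-Y_i)=\sum_\pm(u_{i+1}^\pm+q_i^\pm)(\pm4-Y_i).
\]
Given $\F_i$, this has conditional expectation $\sum_\pm u_i^\pm(\pm4-Y_i)=0$.
\end{proof}

The second lemma is a quadrature formula whose weights are small even when the degree is large. Its proof is the classical estimate of a function of exponential type by its logarithmic integral \cite{Koo}. From now on $\xi$ is a standard Cauchy variable, and
\[
\zeta=\min\{4(1+\xi^2),k^2\}.
\]

\begin{lem}\label{lem:quad}
Let $\ell\ge1$, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. There is a finitely supported signed measure $\eta$ on $[0,k^2\ell]$ such that
\begin{equation}
\int g\,d\eta=g(0)+g'(0)-g(1),\quad\text{for all polynomials $g$ of degree at most }k,\label{eq:quad}
\end{equation}
and
\[
\int e^{\omega}\,d|\eta|\le\ell^{-2}\exp\left(4+\E\,\omega(\ell\zeta)\right).
\]
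\end{lem}

\begin{proof}
Put $\Theta=\exp(4+\E\,\omega(\ell\zeta))$. Let $g$ be a real polynomial of degree at most $k$ with $|g|\le e^\omega$ on $[0,k^2\ell]$. The function $f(s)=g(\ell k^2\sin^2(s/k))$ is a trigonometric polynomial with frequencies in $[-2,2]$. So $e^{2is}f(s)$ is bounded in the upper half-plane, and $e^{-2is}f(s)$ in the lower one. The Poisson inequality for the logarithm of a bounded analytic function gives
\[
\log|f(u+iv)|\le2|v|+\E\log|f(u+v\xi)|,\quad u,v\in\R.
\]
For real $t$ we have $\log|f(t)|\le\omega(\ell\min\{t^2,k^2\})$. If $u^2+v^2\le4$, then $(u+v\xi)^2\le4(1+\xi^2)$. Therefore $|f(s)|\le\Theta$ for $|s|\le2$.

The Taylor coefficients of $\arcsin$ are nonnegative, and $k\ge2$. So every complex $z$ with $|z|\le2\ell$ can be written as $\ell k^2\sin^2(s/k)$ with $|s|\le k\arcsin(\sqrt2/k)\le\pi/2$. Thus $|g(z)|\le\Theta$ for $|z|\le2\ell$, and Cauchy's estimates give
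\[
|g(0)+g'(0)-g(1)|\le\Theta\sum_{j\ge2}(2\ell)^{-j}\le\Theta\ell^{-2}.
\]
The functionals $g\mapsto\pm e^{-\omega(\rho)}g(\rho)$, $0\le\rho\le k^2\ell$, form a compact subset of a finite-dimensional space, so their convex hull is compact. By the separation theorem, $g\mapsto g(0)+g'(0)-g(1)$ lies in $\Theta\ell^{-2}$ times this hull. This is the assertion.
\end{proof}

We come to the main construction. The depth-first walk of a critical branching tree (see \cite{LeG}) is a supermartingale and is rarely large. The walk of a single long branch is usually large. We pass from one to the other a generation at a time, and use Lemma \ref{lem:quad} to repair the $k$-dimensional marginals. The link between functions of $k$ coordinates and polynomials of degree $k$ is the symmetrization idea of Minsky and Papert \cite{MP}. Its dual form is used in \cite{BIVW} to build distributions with equal marginals.

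\begin{prop}\label{prop:tree}
Let $L\ge1$ be an integer, let $R=k^2L$, and suppose that $n\ge2R^L$. Let $\eta$ be a finitely supported signed measure on $[0,R]$ satisfying (\ref{eq:quad}), and let $B:[0,R]\to[L,\infty)$. Put
\[
\sigma(d\rho)=4L\exp\left(\frac{4(L+\rho)}{B(\rho)}\right)|\eta|(d\rho).
\]
Then there are a $k$-martingale $(X_0,\dots,X_n)$ and a number $Z$, with $1\le Z\le1+3/L+\sigma([0,R])$, such that
\[
\PP(X^*\ge L/4)\ge\frac1{2Z},\qquad Z\,\E\,\phi(|X_n|)\le\frac3L\,\phi(4L)+\int\phi(4B(\rho))\,\sigma(d\rho)
\]
for every function $\phi\ge0$ with $\phi(0)=0$.
\end{prop}

\begin{proof}
Consider the tree of words of length at most $L$ in the alphabet $\{1,\dots,R\}$. List its vertices $v_0=\emptyset,v_1,\dots,v_m$ in lexicographic order, each word preceding its extensions. Since $m\le2R^L$, it is enough to construct $(X_0,\dots,X_m)$ and repeat its last term.

For a set $\tau$ of words which contains $v_0$ and is closed under taking prefixes, define
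\[
y_i(\tau)=\frac1R\,\#\left\{j>i:\ \text{the parent of }v_j\text{ belongs to }\tau\cap\{v_0,\dots,v_i\}\right\}.
\]
Every parent occurring here is a prefix of $v_i$, possibly $v_i$ itself, of length less than $L$. So $y_i(\tau)$ depends only on which prefixes of $v_i$ belong to $\tau$, and $0\le y_i\le L$. Moreover $y_0=1$, $y_m=0$, and
\begin{equation}
y_i-y_{i-1}=1\{v_i\in\tau,\ |v_i|<L\}-\frac1R\,1\{\text{the parent of }v_i\text{ belongs to }\tau\}.\label{eq:incr}
\end{equation}

For a word $u$ and $\rho\in[0,R]$, define a random set $\tau(u,\rho)$ as follows. Open each edge from $u$ to a child of $u$ with probability $\rho/R$, and each deeper edge below $u$ with probability $1/R$, all independently. Then $\tau(u,\rho)$ consists of $u$, its prefixes, and the descendants of $u$ joined to $u$ by open edges. Let $\mu_{l,\rho}$ be the law of the path $y(\tau(u,\rho))$ when $u$ is uniform among the words of length $l$. Write $\mu_l=\mu_{l,1}$.

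Under $\mu_L$ the set $\tau$ is the branch to a uniform leaf $(c_1,\dots,c_L)$. At the time of this leaf, $y=\sum_l(R-c_l)/R$. This variable is symmetric about $L(R-1)/(2R)\ge L/4$, so
\begin{equation}
\mu_L(x^*\ge L/4)\ge1/2.\label{eq:branch}
\end{equation}

We next compare marginals. Let $f$ be a function of $k$ coordinates of the path, fix $u$ with $|u|=l<L$, and put $g_u(\rho)=\E f(y(\tau(u,\rho)))$. Each coordinate depends on at most one of the $R$ edges from $u$ to its children. Hence $g_u$ is a polynomial of degree at most $k$. Conditioning on the set $A$ of those edges which are open, we can also write
\[
g_u(\rho)=\sum_{A\subseteq\{1,\dots,R\}}\left(\frac\rho R\right)^{|A|}\left(1-\frac\rho R\right)^{R-|A|}f_A,
\]
where the conditional expectations $f_A$ do not depend on $\rho$. It follows that $g_u(0)+g_u'(0)=R^{-1}\sum_{c}f_{\{c\}}$. Given $A=\{c\}$, the random set has the law of $\tau(uc,1)$. Averaging over $u$ and using (\ref{eq:quad}), we obtain
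\[
\int f\,d\mu_{l+1}-\int f\,d\mu_l=\int\left(\int f\,d\mu_{l,\rho}\right)\eta(d\rho).
\]
Write $\eta=\eta^+-\eta^-$ for the Jordan decomposition, put $\nu^\pm=\sum_{l<L}\int\mu_{l,\rho}\,\eta^\pm(d\rho)$, and sum over $l$. We find that
\begin{equation}
\mu_L+\nu^-\quad\text{and}\quad\mu_0+\nu^+\quad\text{have the same $k$-dimensional marginals.}\label{eq:same}
\end{equation}

It remains to remove the drift of $\mu_0+\nu^+$. Fix $u$ and $\rho$, and let $\F_i$ be generated by $\tau(u,\rho)\cap\{v_0,\dots,v_i\}$. By (\ref{eq:incr}), $\E(y_i-y_{i-1}|\F_{i-1})$ is at most $1$ if $v_i$ is a prefix of $u$, at most $\rho/R$ if $v_i$ is a child of $u$, and at most $0$ otherwise. So Lemma \ref{lem:add} applies with $S=L+\rho$ and $B=B(\rho)$. It gives a martingale measure of mass at most $4\exp(4(L+\rho)/B(\rho))$. Under $\mu_0$ all these conditional expectations are at most $0$. There the lemma applies with $S=0$ and $B=L$, and it adds mass at most $3/L$.

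Let $Q$ be the sum of the added measures, each taken with the weight that the corresponding law has in $\mu_0+\nu^+$. Then $\mu_0+\nu^++Q$ is a martingale measure, and its mass $Z$ satisfies the stated bounds. By (\ref{eq:same}), $Z^{-1}(\mu_L+\nu^-+Q)$ is the law of a $k$-martingale $X$. The first inequality follows from (\ref{eq:branch}). The second holds because $x_m=0$ under $\mu_L+\nu^-$, so that only $Q$ contributes.
\end{proof}

We shall apply Proposition \ref{prop:tree} with
\begin{equation}
L=\left\lfloor\frac{\log n}{3\log(k\log n)}\right\rfloor.\label{eq:L}
\end{equation}
This is allowed whenever $L\ge1$, because $L\le\log n$ and so $2(k^2L)^L\le(k\log n)^{3L}\le n$.

For $k=2$ a different example gains a second logarithm. It uses the fact that a Cauchy random walk on the circle, started uniformly, has the two-dimensional marginals of a motion with constant random speed.

\begin{example}\label{ex:cauchy}
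For $n\ge5$ there is a $2$-martingale with $|X_n|\in\{0,4\}$, $\PP(X^*\ge1)>0$, and
\[
\PP(X^*\ge1)\ge c\log^2n\;\PP(X_n\ne0).
\]
\end{example}

\begin{proof}
Let $m=n-1$. Let $\vartheta$ be uniform on $\R/\mathbb Z$ and let $\xi,\xi_1,\xi_2,\dots$ be standard Cauchy variables, all independent. Define, on $\R/\mathbb Z$,
\[
S_i=\vartheta+m^{-2}(\xi_1+\dots+\xi_i),\qquad S_i'=\vartheta+m^{-2}i\,\xi.
\]
In both processes the position at time $i$ is uniform and independent of the increment from $i$ to $j$, which has the law of $m^{-2}(j-i)\xi$. So $S$ and $S'$ have the same two-dimensional marginals.

Let $A$ be a closed arc of length $m^{-3/2}$, and let $\kappa$ and $\kappa'$ be the probabilities that $S$ and $S'$ visit $A$ at one of the times $0,\dots,m$. If $|\xi|\le\sqrt m$, the steps of $S'$ are no longer than $A$, and the values of $\vartheta$ leading to a visit have measure at least $|\xi|/m$. Hence
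\[
\kappa'\ge\frac1m\,\E\left(|\xi|1_{\{|\xi|\le\sqrt m\}}\right)=\frac{\log(1+m)}{\pi m}.
\]
Let $A'$ be the concentric arc of twice the length. If $j\ge\sqrt m$, then $j$ steps after its first visit to $A$ the walk $S$ is in $A'$ with probability at least $\PP(|\xi|\le\sqrt m/(2j))\ge\sqrt m/(4j)$. Counting the expected number of visits to $A'$ up to time $2m$, we get
\[
\kappa\sum_{\sqrt m\le j\le m}\frac{\sqrt m}{4j}\le2(2m+1)m^{-3/2},\quad\text{and so}\quad\kappa\le\frac{C}{m\log m}.
\]

Let $h_i(z)$ be the probability that $S$ visits $A$ at one of the times $i,\dots,m$, given $S_i=z$, and let $h_n=0$. Then $Y_i=h_i(S_i)$ is a supermartingale in $[0,1]$ with $\E Y_0=\kappa$. The process $Y_i'=h_i(S_i')$ has the same two-dimensional marginals, and it reaches $1$ with probability at least $\kappa'$. Lemma \ref{lem:add}, applied to $Y$ with $B=1$ and no drift, gives a measure $Q$ of mass at most $3\kappa$. Normalizing $\Law(Y')+Q$ gives the required law.
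\end{proof}

\begin{thm}\label{thm:doob}
Let $1\le p<\infty$. Then $D_p(2,n)\asymp\log^2n$, and
\[
c\,\frac{\log n}{\log k+\log\log n}\le D_p(k,n)\le C\,\frac{\log n}{\log k},\quad\text{for all }3\le k\le n.
\]
In particular, for each $\varepsilon>0$, $D_p(k,n)\asymp\log n/\log k$ when $k\ge\max\{3,(\log n)^\varepsilon\}$. The best constants for weak $k$-martingales obey the same bounds if $k=2$ or $k\ge(\log_2n+2)^2$. For either class, the best constant is bounded along a sequence $k=k(n)$ if and only if $\liminf_n\log k(n)/\log n>0$.
\end{thm}

\begin{proof}
Taking $a=0$ in (\ref{eq:upper}) gives the weak type inequality with constant $\Gamma$. For $p>1$, taking $a=b/2$ gives
\[
\E(X^*)^p\le2p\Gamma\int_0^\infty b^{p-2}\,\E(|X_n|-b/2)^+\,db=\frac{2^p\,\Gamma}{p-1}\,\E|X_n|^p.
\]
So all the upper bounds follow from Proposition \ref{prop:upper}.

The lower bound for $k=2$ is Example \ref{ex:cauchy}. For general $k$, take $L$ as in (\ref{eq:L}). Since $D_p\ge1$, we may assume that $L\ge1$. Apply Lemma \ref{lem:quad} with $\ell=L$ and $\omega(\rho)=p\log(1+\rho/L)$. As $\E\,\omega(L\zeta)\le p\,\E\log(5+4\xi^2)<\infty$, we obtain
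\[
\int(1+\rho/L)^p\,|\eta|(d\rho)\le CL^{-2},
\]
with $C$ independent of $k$. Proposition \ref{prop:tree}, with $B(\rho)=L+\rho$ and $\phi(x)=x^p$, now gives a $k$-martingale such that
\[
Z\,\PP(X^*\ge L/4)\ge1/2,\qquad Z\,\E|X_n|^p\le CL^{p-1}.
\]
Hence $D_p(k,n)\ge cL$. The lower bounds hold for the larger class of weak $k$-martingales as well, and the remaining assertions follow.
\end{proof}

\section{Tail decay of the maximum}

In this section $\alpha>0$, and we consider $k$-martingales with
\begin{equation}
\E\exp(|X_n|^\alpha)\le2.\label{eq:psi}
\end{equation}
Then $\E(|X_n|-\lambda/2)^+\le Ce^{-c\lambda^\alpha}$. So, whenever (\ref{eq:upper}) holds with some $\Gamma\ge1$,
\begin{equation}
\PP(X^*\ge\lambda)\le C\,\Gamma e^{-c\lambda^\alpha},\quad\text{for all }\lambda>0.\label{eq:crude}
\end{equation}
By Doob's inequality, the martingale $M$ in (\ref{eq:def}) satisfies (\ref{eq:upper}), and hence (\ref{eq:crude}), with $\Gamma=1$. In particular the marginals of $X$ have uniform $\alpha$-exponential decay in the sense of \cite{Liu}. The following quantity measures how much of this decay is lost on passing to $X^*$.

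\begin{defn}
Let $K_\alpha(k,n)$ be the least $K$ such that every $k$-martingale $(X_0,\dots,X_n)$ satisfying (\ref{eq:psi}) has
\[
\PP(X^*\ge\lambda)\le2\exp(-\lambda^\alpha/K),\quad\text{for all }\lambda>0.
\]
\end{defn}

The constant process $(\log2)^{1/\alpha}$ shows that $K_\alpha(k,n)\ge1$. Put
\[
\gamma_\alpha(k)=\begin{cases}1,&\alpha<1,\\ \log^2k,&\alpha=1,\\ k^{1-1/\alpha},&\alpha>1.\end{cases}
\]
For $\alpha\ge1$ the higher moments in Lemma \ref{lem:F} grow slowly enough to be useful, and they allow us to compare the laws of $X^*$ and $M^*$ directly. Chebyshev polynomials are used here as in the approximate inclusion--exclusion of Linial and Nisan \cite{LN}.

\begin{prop}\label{prop:law}
Let $\alpha\ge1$, and suppose that $X$ and the martingale $M$ satisfy (\ref{eq:def}) and (\ref{eq:psi}). Then, for $0\le a<b\le a+1$,
\[
\PP(X^*\ge b)\le\PP(M^*>a)+8\exp\left(-c\sqrt{\frac{(b-a)\,\gamma_\alpha(k)}{\log n}}\right),
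\]
and the same holds with $X$ and $M$ exchanged. In particular, the L\'evy distance between the laws of $X^*$ and $M^*$ tends to $0$, uniformly over such pairs, as $\gamma_\alpha(k)/\log n\to\infty$.
\end{prop}

\begin{proof}
By decreasing $c$, we may assume that $k$ exceeds a large absolute constant. Let $r=2$ if $\alpha>1$, and $r=\lfloor\sqrt k\rfloor$ if $\alpha=1$. Put $d=\lceil\log n/\log r\rceil$, extend both processes to time $r^d$ by repeating the last term, and take $F$ from Lemma \ref{lem:F}. By (\ref{eq:psi}), $\|M_n\|_q\le Cq^{1/\alpha}$. Hence
\begin{equation}
\|F(M)\|_q\le Hq^{1+1/\alpha}\quad\text{for all }q\ge1,\qquad\text{where }H=\frac{Cd}{b-a}\ge1.\label{eq:H}
\end{equation}

Suppose that $V$ and $W$ are polynomials such that $V^2$ and $W$ have degree at most $k/(r+1)$, and
\[
V(0)=1,\qquad|V|\le1\text{ on }[0,1],\qquad W\ge0\text{ on }[0,\infty),\qquad V^2\le W\text{ on }[1,\infty).
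\]
Then, for $u\ge0$,
\[
1_{\{u\ge1\}}\le1-V(u)^2+W(u)\le1_{\{u>0\}}+W(u).
\]
The middle term, evaluated at $F(x)$, is a sum of bounded functions of at most $k$ coordinates. It therefore has the same expectation for $X$ and $M$, and so does $W(F(x))$. By property 2) of $F$,
\[
\PP(X^*\ge b)\le\PP(M^*>a)+\E\,W(F(M)),\qquad\PP(M^*\ge b)\le\PP(X^*>a)+\E\,W(F(M)).
\]

To choose $V$ and $W$, let $T_s$ be the Chebyshev polynomial of degree $s$, and for $\Lambda\ge1$ put
\[
V_{s,\Lambda}(u)=\frac{T_s(1+2(1-u)/\Lambda)}{T_s(1+2/\Lambda)},\qquad W_{s,\Lambda}(u)=\frac{1+(4u/\Lambda)^{2s}}{T_s(1+2/\Lambda)^2}.
\]
Recall that $|T_s|\le1$ on $[-1,1]$, that $T_s$ increases on $[1,\infty)$, and that $|T_s(y)|\le(2|y|)^s$ for $|y|\ge1$. So these pairs, and their products, have the four required properties. We also use the standard bounds
\[
T_s(1+2/\Lambda)\ge\tfrac12(1+2/\sqrt\Lambda)^s\ge\tfrac12e^{s/\sqrt\Lambda},\qquad T_s(1+2/\Lambda)\ge1+2s^2/\Lambda.
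\]

If $\alpha>1$, take the single pair with $s=\lfloor k/6\rfloor$ and $\Lambda=4H(2s)^{1+1/\alpha}$. By (\ref{eq:H}), $\E\,W(F(M))\le8e^{-2s/\sqrt\Lambda}$. Since $s^2/\Lambda\ge c(b-a)k^{1-1/\alpha}/\log n$, this is the required bound.

If $\alpha=1$, let $J$ be the largest integer with $2^{J+1}(r+1)\le k$, so that $J\ge c\log k$. Put $\Lambda=(160e)^2H$ and
\[
V=\prod_{j=0}^{J-1}V_{2^j,4^j\Lambda},\qquad W=\prod_{j=0}^{J-1}W_{2^j,4^j\Lambda}.
\]
With $t=2\sqrt{u/\Lambda}$, we have
\[
W(u)\le(1+2/\Lambda)^{-2J}\prod_{s\in\{1,2,4,\dots\}}\left(1+(t/s)^{4s}\right).
\]
The factors with $s\ge2t$ have product at most $2$. A factor with $s<2t$ is at most $(4t/s)^{4s}\le e^{8\sqrt{ts}}$, and the product of these is at most $e^{40t}$. By (\ref{eq:H}), $\|\sqrt{F(M)}\|_q\le q\sqrt H$, so the exponential series gives $\E\exp\big(\sqrt{F(M)}/(2e\sqrt H)\big)\le2$. Since $40t=\sqrt u/(2e\sqrt H)$, we conclude that
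\[
\E\,W(F(M))\le4e^{-2J/\Lambda}\le4\exp\left(-c\,\frac{(b-a)\log^2k}{\log n}\right),
\]
where we used $d\le C\log n/\log k$. Finally, $4e^{-x}\le8e^{-\sqrt x}$ for $x\ge0$.
\end{proof}

\begin{thm}\label{thm:tail}
Let $2\le k\le n$, $n\ge3$, and $\varepsilon>0$.

1) If $\alpha<1$, then
\[
K_\alpha(k,n)\asymp1+\log\frac{\log n}{\log k}.
\]

2) If $\alpha\ge1$ and $\gamma_\alpha(k)\ge(\log n)^{1+\varepsilon}$, then $K_\alpha(k,n)\asymp1$.

3) If $\alpha\ge1$ and $\gamma_\alpha(k)^2\log k\le(\log n)^{1-\varepsilon}$, then $K_\alpha(k,n)\asymp\log\log n$.

\noindent Consequently, $K_\alpha(k,n)$ is bounded along some sequence $k=n^{o(1)}$ if and only if $\alpha\ge1$, and along some sequence $k=(\log n)^{O(1)}$ if and only if $\alpha>1$.
\end{thm}

\begin{proof}
Write $\Delta=\log n/\log k\ge1$. By Proposition \ref{prop:upper}, (\ref{eq:crude}) holds with $\Gamma=C\Delta^2$ for every $k\ge2$. For $D\ge2$ and $u\ge0$,
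\begin{equation}
\min\{1,De^{-u}\}\le(De^{-u})^{1/\log_2D}=2e^{-u/\log_2D}.\label{eq:root}
\end{equation}
Therefore $K_\alpha(k,n)\le C(1+\log\Delta)$, which gives the upper bounds in 1) and 3).

Under the hypothesis of 2), apply Proposition \ref{prop:law} with $b=\lambda\ge1$ and $a=\lambda-1$. The error term is at most $C/\log^2n$. Combining this with (\ref{eq:crude}) for $X$ and for $M$, we get
\[
\PP(X^*\ge\lambda)\le Ce^{-c\lambda^\alpha}+C\min\left\{(\log n)^{-2},\,(\log n)^2e^{-c\lambda^\alpha}\right\}\le Ce^{-c\lambda^\alpha/2}.
\]
For $\lambda<1$ this holds after enlarging $C$. Now (\ref{eq:root}) gives 2).

For the lower bounds, put $\theta=\alpha/(1+\alpha)$ and $\gamma=(\E\,\zeta^\theta)^{1/\theta}\ge1$. We have $\zeta\le k^2$ and $\PP(\zeta>t)\le Ct^{-1/2}$. So $\E\,\zeta^\theta$ is at most $C$, $C\log k$ or $Ck^{2\theta-1}$, according as $\theta$ is less than, equal to or greater than $1/2$. In all cases
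\[
\gamma\le C\gamma_\alpha(k).
\]
Take $L$ as in (\ref{eq:L}). Suppose that $L>e^{14}\gamma^2$, and define $A>0$ by $e^{2A+14}=L/\gamma^2$. We apply Lemma \ref{lem:quad} and Proposition \ref{prop:tree} with
\begin{gather*}
\ell=L/\gamma,\qquad\omega(\rho)=(A+4)(1+\rho/L)^\theta,\\
B(\rho)=L(1+\rho/L)^{1-\theta},\qquad\phi(x)=\exp\left(A\left(\frac{x}{4L}\right)^\alpha\right)-1.
\end{gather*}
Here $1\le\ell\le L$, so $\eta$ is carried by $[0,R]$. Since $(1+x)^\theta\le1+x^\theta$, we have $\E\,\omega(\ell\zeta)\le2(A+4)$. Also
\[
\frac{L+\rho}{B(\rho)}=\left(\frac{B(\rho)}L\right)^\alpha=(1+\rho/L)^\theta.
\]
It follows that both $Z-1$ and $Z\,\E\,\phi(|X_n|)$ are at most
\[
\frac{3e^A}L+4L\int e^\omega\,d|\eta|\le\frac{3e^A+4\gamma^2e^{2A+12}}L\le1.
\]
So the $k$-martingale $A^{1/\alpha}X/(4L)$ satisfies (\ref{eq:psi}), and its maximum is at least $A^{1/\alpha}/16$ with probability at least $1/4$. Thus $K_\alpha(k,n)\ge A/(16^\alpha\log8)$. Together with $K_\alpha\ge1$, which covers the case $L\le e^{14}\gamma^2$, this gives
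\begin{equation}
K_\alpha(k,n)\ge c\left(1+\log^+\frac{\log n}{\gamma_\alpha(k)^2\log(k\log n)}\right).\label{eq:Klower}
\end{equation}
Finally,
\[
\log(k\log n)=\log k+\log\log k+\log\Delta\le C(1+\log\Delta)\log k.
\]
The fraction in (\ref{eq:Klower}) is therefore at least $c\sqrt\Delta$ in case 1), and at least $c(\log n)^{\varepsilon/2}$ in case 3). This proves the lower bounds.

For the last assertion, use 2) with $k=\lceil\exp((\log n)^{2/3})\rceil$ if $\alpha=1$, and with $k=\lceil(\log n)^\beta\rceil$, $\beta>\alpha/(\alpha-1)$, if $\alpha>1$. The converse statements follow from 1), and from 3) with $\alpha=1$.
\end{proof}

\begin{example}
Let $\alpha=2$, so that $X_n$ has Gaussian tails. If $k\ge(\log n)^{2+\varepsilon}$, then $X^*$ has Gaussian tails uniformly in $n$, and its law is asymptotically that of $M^*$. If $k\le(\log n)^{1-\varepsilon}$, then $X^*$ can be of order $\sqrt{\log\log n}$ with probability at least $1/4$.
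\end{example}

\begin{rem*}
Three questions are not settled here. For $k\ge3$ smaller than every power of $\log n$, the bounds in Theorem \ref{thm:doob} differ by a factor of order at most $\log\log n$. For weak $k$-martingales with $3\le k<(\log_2n+2)^2$, we have only placed the constant between $c\log n/\log\log n$ and $C\log^2n$. For $\alpha\ge1$, there is a gap between the ranges of $k$ in parts 2) and 3) of Theorem \ref{thm:tail}.
\end{rem*}

\end{document}
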